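# Reachability Oracles for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic model checker solves a new equation system for every set of goal states. We show that for finite Markov chains one randomized preprocessing step serves all goal sets. It equips each of the $n$ states with a sketch of $\tilde O(\varepsilon^{-2})$ words. The probability of reaching $G$ from $s$ while avoiding $B$ can then be estimated from the sketches of $s$ and of the states in $G\cup B$ alone. Adding or removing a state of $G$ or $B$, and querying a state, take $\tilde O(\varepsilon^{-2})$ time, whatever the transition probabilities. Each answer has absolute error at most $\varepsilon$ with high probability, provided the query is independent of the preprocessing. The preprocessing takes $\tilde O(n^3\varepsilon^{-2})$ operations in general, and nearly linear expected time for absorbing chains whose states are rarely revisited. The key is a random forest that contains every state polylogarithmically often and holds, for every start state, an exact sample of the order in which states are first visited. The space bound is optimal up to logarithmic factors for $\varepsilon\ge n^{-1/2}$. Relative error or unrestricted nondeterminism would require quadratic space.

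## 1 Introduction

Markov chains (MCs) are the basic model of probabilistic verification, and most questions about them reduce to reachability probabilities [2]. Often many such questions concern one model. A user varies the set of failure states, compares placements of monitors, or asks how much of a risk passes through a given component. The chain stays the same, while a few states are marked as goals or as states to be avoided.

Reachability probabilities are usually computed by value iteration. Interval iteration [3], the sound value iteration of Quatmann and Katoen [1], and optimistic value iteration [4] add error guarantees. These methods may need many sweeps over the model when probability mass moves slowly. Directed Laplacian solvers [5] reduce the dependence on the absorption time to a polylogarithmic one. Still, each new goal set costs at least one pass over the transitions.

One would prefer an *oracle*: a small data structure that is built once and then answers queries without touching the model. For ordinary reachability in sparse directed graphs, small and fast oracles are believed not to exist [6]. For probabilistic models, incremental verification [7] reuses the results for unaffected strongly connected components, which does not help within one large component. Dynamic data structures for related quantities are known for undirected graphs, with polynomial update time [8] or for insertions only [9]. They are also known for expanders and for fast-mixing directed graphs with a nearly uniform stationary distribution [10]. We know of no earlier structure of nearly linear size that handles changing goal sets on arbitrary MCs in sublinear time.

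This paper provides one. *For absolute error $\varepsilon$, every finite MC has a randomized oracle of size $\tilde O(n\varepsilon^{-2})$ in which updates of the goal set and queries take $\tilde O(\varepsilon^{-2})$ time.* The guarantee holds with high probability for each query that is independent of the oracle's random choices. No reversibility, mixing, or lower bound on the transition probabilities is assumed. Slow movement affects only the preprocessing, which never exceeds $\tilde O(n^3\varepsilon^{-2})$ operations.

Whether a path reaches $G$ before $B$ depends only on the order in which it first visits the states. We sample this order for all start states and let the samples share their suffixes. This rests on two facts:

1. A path may be cut at the first state that already has a sample, and continued with that sample. This causes no bias, even if the states are processed in an order that depends on earlier samples.
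2. The order can be chosen online so that every state is stored only $O(\log^2 n)$ times, with high probability.

The first fact is modelled on Wilson's algorithm [11]. That algorithm erases loops, so its forest answers queries for one fixed set of absorbing states. Storing sampled paths is standard for personalized PageRank [12]. The closest earlier construction is that of Durfee et al. [8], who store paths of an undirected graph up to a random terminal set and shorten them when terminals are added. Processing states in random order, as in Cohen's least-element lists [13], would bound the average number of occurrences of a state, but not the maximum. Promoting overloaded vertices appears in compact routing [14] and in flow algorithms [15], where it gives polynomial load bounds. We combine promotion with multiplicative reweighting in the spirit of Clarkson [16]. The polylogarithmic bound in the second fact is the main new ingredient.

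We also treat expected rewards, guarantees that hold for all small queries simultaneously, and Markov decision processes (MDPs) that differ from the chain in a few states with a bounded expected number of visits. Lower bounds conclude the paper.

## 2 Preliminaries

We count arithmetic operations on reals at unit cost, and can draw a uniform number from $[0,1]$ in one step. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$, $1/\delta$, and the parameter $\nu$ of Section 4. Here $\delta$ is the failure probability.

### 2.1 Probabilistic Models and Measures

**Definition 1 (Markov Chain).** An MC is a triple $\mathcal D=(S,\mathbf P,\rho)$, where $S$ is a set of $n\ge2$ states, $\mathbf P$ is a stochastic matrix on $S$ with $m$ nonzero entries, and $\rho\colon S\to\mathbb R_{\ge0}$ is a reward function.

We write $\Pr_s$ and $\mathbb E_s$ for probability and expectation over the infinite paths $s_0s_1\dots$ with $s_0=s$. For disjoint $G,B\subseteq S$, the event $\neg B\,\mathcal U\,G$ holds if the path visits $G\cup B$ and the first such visit is to $G$. For $B=\emptyset$ we write $\lozenge G$. The variable $R_G$ is the sum of $\rho(s_i)$ over the positions $i$ before the first visit to $G$.

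An MC is *absorbing* if from every state some state $v$ with $\mathbf P(v,v)=1$ is reachable. For such an MC and a non-absorbing state $v$, let $g_v$ be the expected number of visits to $v$ when starting in $v$. Set $g_v=1$ for absorbing states, and let $g=\sum_v g_v$. If absorption takes at most $T$ steps in expectation from every state, then $g\le n(T+1)$. However, $g$ can be of order $n$ even when $T$ is large.

**Definition 2 (Profile).** The *profile* of a path lists its distinct states in the order of their first visits. With each state it records the reward collected before that visit.

The profile determines $\neg B\,\mathcal U\,G$ for all $G$ and $B$. It also determines $R_G$ whenever the path visits $G$.

### 2.2 Model Checking via Stored Paths

**Problem 1.** Preprocess $\mathcal D$ such that the following operations are fast: insert a state into $G$ or $B$, delete a state from $G$ or $B$, and approximate $\Pr_s(\neg B\,\mathcal U\,G)$ for a given $s$ up to absolute error $\varepsilon$.

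Storing independent profiles for every start state can take quadratic space. Storing loop-erased paths in a spanning forest takes linear space, but gives wrong answers.

*Example 1.* Let $\mathbf P(s,v)=0.99$, $\mathbf P(s,t)=0.01$, and $\mathbf P(v,s)=\mathbf P(t,t)=1$. Then $\Pr_s(\lozenge\{v\})=0.99$. The loop-erased path from $s$ is always $s\,t$ and never contains $v$.

We therefore allow a state to occur several times in the forest.

**Definition 3 (Visit Forest).** A *visit forest* is a rooted forest with nonnegative edge lengths in which every node represents a state. Each state $s$ has a distinguished *entry node* $e(s)$ that represents $s$. The *overlap* is the largest number of nodes representing the same state.

To read off the *profile of $s$*, walk from $e(s)$ to its root. Record the first occurrence of each state, together with its distance from $e(s)$. A random visit forest is *exact* if, for every $s$, the profile of $s$ is distributed like the profile of a path under $\Pr_s$.

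Profiles of different states may be strongly correlated. Throughout, a node counts as its own ancestor.

## 3 Reachability Oracles for MCs

Fix an MC $\mathcal D$ and $\varepsilon,\delta\in(0,\frac12)$, and let $L=\ln\frac{n}{\varepsilon\delta}$. Our main result solves Problem 1.

**Theorem 1.** *A randomized preprocessing assigns to every state a sketch of $O(L^3\varepsilon^{-2})$ words with the following properties.*

1. *For every fixed $s$ and fixed disjoint $G,B$, the sketches of $s$ and of the states in $G\cup B$ determine an estimate $r$ such that $|r-\Pr_s(\neg B\,\mathcal U\,G)|\le\varepsilon$ with probability at least $1-\delta$.*
2. *A state can be inserted into or deleted from $G$ or $B$ in worst-case time $O(L^4\varepsilon^{-2})$. The estimate for the current sets and any $s$ is obtained in worst-case time $O(L^2\varepsilon^{-2})$.*
3. *The preprocessing takes $O(n^3L^3\varepsilon^{-2})$ operations. For absorbing MCs it can alternatively be done in $O(m+gL^4\varepsilon^{-2})$ expected operations.*

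The sketches are read off independent visit forests, which are supplied by the following structural result.

**Theorem 2.** *For every MC and every integer $a\ge1$, Algorithm 1 produces an exact visit forest. With probability at least $1-2n^2e^{-a}$, its overlap is at most*
$$\kappa:=23\,a\ln(20an).$$

We first establish exactness, then bound the overlap, and finally derive Theorem 1.

### 3.1 Sharing Sampled Paths

For each state $u$, let $\pi_u$ be an independent path drawn from $\Pr_u$. We build the forest in $n$ rounds and maintain the set $H$ of processed states, which is initially empty.

A round selects some $u\notin H$ and follows $\pi_u$ until it first enters $H$, which may never happen. The *list* $W_u$ consists of the distinct states visited before that moment, in order of first visit. To *attach* the list, we create one new node for each of its states.

- The first node is $e(u)$, and each node is the child of the next one.
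- If $\pi_u$ enters $H$ at $h$, the last node becomes a child of $e(h)$. Otherwise it becomes a root.
- The length of each new edge is the reward that $\pi_u$ collects between the two corresponding visits.

Then $u$ is added to $H$.

*Example 2.* In Example 1, suppose that $v$ is selected first and $\pi_v=v\,s\,v\,s\,t\,t\dots$. Its list is $(v,s,t)$. If $s$ is selected next, then with probability $0.99$ its list is $(s)$ and $e(s)$ becomes a child of $e(v)$. Otherwise its list is $(s,t)$. Thus $v$ occurs in the profile of $s$ with the correct probability.

The selection of $u$ may depend on the paths of the states in $H$ and on independent coin tosses. It must not inspect the other paths.

**Lemma 1.** *Every such selection rule yields an exact visit forest.*

To prove this, we associate an infinite path $\Pi_u$ with each processed state. For a path $\pi$, let $\operatorname{splice}_H(\pi)$ follow $\pi$ up to its first state $h\in H$ and continue from there as $\Pi_h$. If $\pi$ avoids $H$, it is left unchanged. When $u$ is selected, we set $\Pi_u=\operatorname{splice}_H(\pi_u)$. By induction over the rounds, the profile of $u$ in the forest is the profile of $\Pi_u$.

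Fix $s$, and let $X$ be a further independent path drawn from $\Pr_s$. We claim that a round does not change the distribution of $\operatorname{splice}_H(X)$.

Condition on everything up to and including the selection of $u$. The paths $X$ and $\pi_u$ are still independent and have their original distributions. Define a path $X'$ as follows. If $X$ visits $u$ before $H$, then $X'$ follows $X$ up to the first visit to $u$ and continues as $\pi_u$. Otherwise $X'=X$. By the strong Markov property, $X'$ has conditional distribution $\Pr_s$. Moreover,
$$\operatorname{splice}_{H\cup\{u\}}(X)=\operatorname{splice}_H(X').$$
The map $\operatorname{splice}_H$ is fixed by the conditioning, so the claim follows.

Before the first round we have $\operatorname{splice}_\emptyset(X)=X$. After the last round we have $\operatorname{splice}_S(X)=\Pi_s$. Hence $\Pi_s$ has distribution $\Pr_s$, which proves Lemma 1.

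### 3.2 Bounding the Overlap

The cost of marking a state grows with its number of nodes. A uniformly random order does not keep this number small.

*Example 3.* Let $n/2$ states each lead with probability one to the first state $v$ of a deterministic chain of $n/2$ further states. In a random order, $n/4$ of the former are selected before $v$ in expectation. All their lists contain $v$.

Algorithm 1 therefore tosses a coin when a state appears in a list. On success, the state joins a queue and is selected soon. The success probability grows slowly with the number of earlier appearances. We set
$$\eta=\frac1{20a},\qquad p(c)=\min\Big\{1,\ \frac{\eta(1+\eta)^c}{n}\Big\}\quad(c\ge0).$$

**Algorithm 1: Construction of a visit forest.**

```
Input:  MC D, integer a ≥ 1
Output: a visit forest

H ← ∅;  Q ← empty queue;  c[v] ← 0 for all v ∈ S
while H ≠ S do
    if Q is nonempty then remove a state u from Q
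    else let u be the first state of S \ H in a fixed order
    sample the list W_u and attach it
    H ← H ∪ {u}
    foreach v ∈ W_u with v ≠ u and v ∉ Q do
        with probability p(c[v]) insert v into Q
        c[v] ← c[v] + 1
```

The danger is that the queue grows, since a waiting state can appear in further lists. The next lemma excludes this. It uses no property of the paths.

**Lemma 2.** *Fix arbitrary paths $\pi_u$, $u\in S$, where $\pi_u$ starts in $u$. With probability at least $1-2n^2e^{-a}$ over the coins, Algorithm 1 produces overlap at most $\kappa$.*

We define two likely events and show that together they imply the bound.

*The first event.* A *prefix set* consists of the first $i$ distinct states of $\pi_u$, for some $u$ and $i$. There are at most $n^2$ prefix sets, and every list is one of them. At any moment, let $\Lambda(W)$ be the sum of the success probabilities of all coins tossed so far for states in $W$. Let $Y(W)$ be the number of successes among these coins.

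A coin with success probability $p$ for a state in $W$ multiplies $e^{\Lambda(W)/2}\,2^{-Y(W)}$ in expectation by $e^{p/2}(1-p/2)\le1$. This quantity is therefore a nonnegative supermartingale with initial value one. It ever reaches $e^a$ with probability at most $e^{-a}$. Thus, with probability at least $1-n^2e^{-a}$,
$$\Lambda(W)<2\ln2\cdot Y(W)+2a\qquad\text{for all prefix sets }W\text{ at all times.}\tag{1}$$

*The second event.* Call a round *light* if the success probabilities of its coins sum to at most $\frac14$. This is decided before any of these coins is tossed. Let $X_t$ be the number of successes in round $t$ if the round is light, and $X_t=0$ otherwise. Given the earlier rounds,
$$\mathbb E\,e^{X_t}\le e^{(e-1)/4}\le e^{1/2}.$$
Apply Markov's inequality to each of the at most $n^2$ intervals of rounds. With probability at least $1-n^2e^{-a}$,
$$\sum_{t\in I}X_t<\frac{|I|}2+a\qquad\text{for all intervals }I.\tag{2}$$

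*A short queue makes the round light.* Assume (1) and (2) from now on. Consider a round that starts with $|Q|\le a$ and has list $W$. No state of $W$ was processed earlier. So every earlier success in $W$ belongs to a different state that is still queued at the start of the round, and $Y(W)\le a$ at that moment.

If a coin is now tossed for $v$, then all earlier coins for $v$ failed and had success probability below one. The geometric sum gives
$$p(c[v])\le\eta\Big(\frac1n+\sum_{i<c[v]}p(i)\Big).$$
By (1), the success probabilities in this round sum to at most
$$\eta\,\big(1+\Lambda(W)\big)\le\eta\,(1+2a\ln2+2a)\le5a\eta=\tfrac14 .$$

*Light rounds keep the queue short.* Suppose that rounds $1,\dots,t$ are light. Let $t_0\le t$ be the last of them that started with an empty queue, and let $\ell=t-t_0+1$. Each of the rounds $t_0+1,\dots,t$ removed one state from the queue. By (2), after round $t$ we have
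$$|Q|=\sum_{i=t_0}^{t}X_i-(\ell-1)<a+1-\frac\ell2 .\tag{3}$$
In particular $|Q|\le a$, so round $t+1$ is light. The first round starts with an empty queue. By induction, all rounds are light and (3) always holds.

*Counting nodes.* By (3), the queue is empty again when $\ell$ reaches $2a$, at the latest. A queued state is therefore selected within $2a$ rounds. A state obtains one node for each coin tossed for it, and at most $2a$ further nodes up to and including its own round. It obtains none afterwards.

Since $\ln(1+\eta)\ge1/(20a+1)$, we have $p(c)=1$ for $c\ge(20a+1)\ln(20an)$. The number of nodes of any state is thus at most
$$(20a+1)\ln(20an)+2+2a\le\kappa .$$
This proves Lemma 2. Theorem 2 follows from Lemmas 1 and 2.

### 3.3 Answering Queries

We build
$$N=\lceil8\varepsilon^{-2}\rceil\cdot\lceil8\ln(2/\delta)\rceil$$
independent forests with $a=\lceil\ln(4n^2N/\delta)\rceil$. Then $N=O(L\varepsilon^{-2})$ and $\kappa=O(L^2)$.

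If some overlap exceeds $\kappa$ after a round, we abort and let the oracle return zero for all queries. By Theorem 2 this has probability at most $\delta/2$. We analyze the estimates on the forests that would result without aborting, and add $\delta/2$ to the failure probability.

Number the nodes of each forest in preorder. For a node $x$, let $\operatorname{in}(x)$ be its number and $\operatorname{out}(x)$ the largest number in its subtree. Then $y$ is an ancestor of $x$ exactly if
$$\operatorname{in}(y)\le\operatorname{in}(x)\le\operatorname{out}(y).$$
The *sketch* of a state contains, for each of its nodes in each forest, these two numbers and the distance to the root. It also identifies the entry nodes. This takes $O(N\kappa)$ words.

Call a node *marked* if it represents a state of $G\cup B$. A forest *accepts* $s$ if $e(s)$ has a marked ancestor and the nearest one represents a state of $G$. By exactness, this has probability $\Pr_s(\neg B\,\mathcal U\,G)$. We return the fraction of accepting forests. By Hoeffding's inequality, it is off by more than $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}\le\delta/2$. This proves part 1 of Theorem 1.

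For each forest, keep the marked nodes in a balanced search tree ordered by $\operatorname{in}$. Each subtree of the search tree also stores its largest value of $\operatorname{out}$. The nearest marked ancestor of $x$ is the rightmost $y$ with $\operatorname{in}(y)\le\operatorname{in}(x)\le\operatorname{out}(y)$, and the stored maxima locate it in time $O(\log(n\kappa))=O(L)$. A query performs $N$ such searches. An update inserts or deletes at most $N\kappa$ nodes. This proves part 2.

### 3.4 Sampling the Lists

A path may take exponentially many steps to produce its list. We give two sampling methods. In both, the abort rule ensures that each state appears in at most $\kappa+1$ lists per forest.

*State elimination.* Let $W$ be the part of the current list found so far, and let $x$ be its last state. The matrix $I-\mathbf P_{W,W}$ is singular exactly if $W$ contains a bottom strongly connected component. In that case the path has entered this component and never leaves $W$, so the list is complete.

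Otherwise let $A=(I-\mathbf P_{W,W})^{-1}$. By the strong Markov property, the next state outside $W$ is $y$ with probability
$$q_y(x),\qquad\text{where }\ q_y(v)=\sum_{w\in W}A(v,w)\,\mathbf P(w,y).$$
We sample $y$, stop if $y\in H$, and otherwise append $y$ to $W$. The block inversion formula updates $A$, or detects singularity through a zero pivot, in $O(n^2)$ operations. A forest thus costs $O(n^3\kappa)$ operations.

This method samples the nodes and edges with their exact distribution, which is all that Theorem 1 needs. As the length of the edge from $x$ to $y$ we store the conditional expectation of the true length given the lists, namely
$$\frac1{q_y(x)}\sum_{v\in W}A(x,v)\,\rho(v)\,q_y(v).\tag{4}$$

*Simulation.* For an absorbing MC we may instead simulate $\pi_u$ until it enters $H$ or an absorbing state. This also yields the exact edge lengths. After $O(m)$ preparation, one step takes $O(\log n)$ time.

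Once a round has reached $v$, the expected number of steps that it takes from $v$ is at most $g_v$. So the expected number of steps for one forest is at most $(\kappa+1)\sum_v g_v$. Multiplying the two cost bounds by $N$ proves part 3 and completes the proof of Theorem 1.

### 3.5 Oracles for Expected Rewards

The same sketches approximate expected rewards. As in [1], no upper bound has to be known beforehand.

**Theorem 3.** *Fix $s$ and a set $G$ that is reached almost surely from every state, and let $u=\max_t\mathbb E_t R_G$. Within the query time of Theorem 1, one obtains an estimate of $\mathbb E_sR_G$ that has absolute error at most $\varepsilon u$ with probability at least $1-\delta$.*

Let $\tau$ be the time of the first visit to $G$. As rewards are nonnegative,
$$R_G^2\le2\sum_{i<\tau}\rho(s_i)\sum_{i\le j<\tau}\rho(s_j).$$
The Markov property gives $\mathbb E_sR_G^2\le2u\,\mathbb E_sR_G\le2u^2$.

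Mark only the states of $G$. In each forest, take the distance from $e(s)$ to its nearest marked ancestor. With exact edge lengths, this distance is distributed like $R_G$. With the lengths (4), it is a conditional expectation of such a variable. In both cases it has mean $\mathbb E_sR_G$ and variance at most $2u^2$.

Split the forests into $\lceil8\ln(2/\delta)\rceil$ groups of size $\lceil8\varepsilon^{-2}\rceil$. By Chebyshev's inequality, the mean of a group is off by more than $\varepsilon u$ with probability at most $\frac14$. By Hoeffding's inequality, the median of these means is off by that much with probability at most $\delta/2$. This proves Theorem 3.

*Remark 1.* Forests built by simulation also answer reward-bounded until queries, for any bound $b$ given at query time. A forest then accepts only if, in addition, the nearest marked ancestor has distance at most $b$. For $\rho=1$ this gives step-bounded reachability probabilities.

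### 3.6 Variants

*Simultaneous soundness.* There are at most $n(2n+1)^k$ queries with $|G|+|B|\le k$. Take $N=O((k\log n+\log(1/\delta))\,\varepsilon^{-2})$ and apply a union bound. The sketches then have size $\tilde O(k\varepsilon^{-2})$. With probability at least $1-\delta$, the interval $[r-\varepsilon,r+\varepsilon]$ contains the true probability for *all* these queries. Such queries may therefore be chosen adaptively.

*All states at once.* The estimates for all $n$ states can be computed by one traversal of the forests, in time $\tilde O(n\varepsilon^{-2})$. The same total time suffices to keep them explicitly up to date while $G$ only grows and $B$ only shrinks.

To see this, call a node *green* if its nearest marked ancestor represents a state of $G$. Under these updates green nodes stay green. An update inspects the nodes of the changed state and propagates new green color to unmarked children. Each node turns green at most once, so each edge is traversed at most once.

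## 4 Reachability Oracles for MDPs

Section 5 shows that Theorem 1 fails for general MDPs. It does extend to queries that introduce nondeterminism, or change transitions, at a few states.

Let $Z\subseteq S$ be nonempty. A *$Z$-variant* of $\mathcal D$ is an MDP $\mathcal M$ on $S$ in which each state outside $Z$ has a single action, with the distribution given by $\mathcal D$. States in $Z$ have arbitrary actions $\alpha$, with transition probabilities $\mathbf P^{\mathcal M}(z,\alpha,t)$. Let $G,B\subseteq Z$ be disjoint, let $Z_?=Z\setminus(G\cup B)$, and let $m_Z$ be the number of transitions of $\mathcal M$ that start in $Z_?$.

**Theorem 4.** *Let $\nu\ge1$. An oracle of $\tilde O(\nu^2\varepsilon^{-2})$ forests for $\mathcal D$ has the following property. Fix $s$, $Z$, $G$, $B$, and a $Z$-variant $\mathcal M$. Assume that, from every state and under every scheduler, the expected number of visits to $Z_?$ before $G\cup B$ is at most $\nu$. Then in time*
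$$\tilde O\big((|Z|+m_Z)\,\nu^3\varepsilon^{-2}\big)$$
*one obtains an estimate of $\Pr^{\max}_s(\neg B\,\mathcal U\,G)$ in $\mathcal M$ that has absolute error at most $\varepsilon$ with probability at least $1-\delta$.*

For $x\in[0,1]^Z$, let $(Kx)(t)$ be the expected value of $x$ at the first visit to $Z$ from $t$. Paths that avoid $Z$ contribute zero. The operator $K$ is the same in $\mathcal D$ and $\mathcal M$. Let $x_0$ be the indicator vector of $G$. Let $x_{i+1}$ be one on $G$, zero on $B$, and
$$x_{i+1}(z)=\max_\alpha\sum_t\mathbf P^{\mathcal M}(z,\alpha,t)\,(Kx_i)(t)\qquad(z\in Z_?).$$
By induction, $(Kx_i)(s)$ is the maximal probability of satisfying $\neg B\,\mathcal U\,G$ with at most $i$ visits to $Z_?$ on the way.

By Markov's inequality, more than $\lceil2\nu\rceil$ visits have probability at most $\frac12$, from any state and under any scheduler. Hence more than $j\lceil2\nu\rceil$ visits have probability at most $2^{-j}$. For
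$$J=\lceil2\nu\rceil\cdot\lceil\log_2(2/\varepsilon)\rceil,$$
the value $(Kx_J)(s)$ is therefore within $\varepsilon/2$ of the desired probability.

Mark the states of $Z$. Let $(\hat Kx)(t)$ be the average over all forests of $x$ at the nearest marked ancestor of $e(t)$, counting zero if there is none. The vectors $x_i$ do not depend on the forests. Take $N=O(J^2\varepsilon^{-2}\log(nJ/\delta))$. By exactness and Hoeffding's inequality, with probability at least $1-\delta/2$,
$$|(\hat Kx_i)(t)-(Kx_i)(t)|\le\xi:=\frac{\varepsilon}{2(J+1)}\qquad\text{for all }i\le J\text{ and }t\in S.$$

Run the iteration with $\hat K$ in place of $K$, obtaining vectors $\hat x_i$. Neither averaging nor maximizing increases distances in the maximum norm, so $\|\hat x_i-x_i\|_\infty\le i\xi$. The returned value $(\hat K\hat x_J)(s)$ is thus within $(J+1)\xi=\varepsilon/2$ of $(Kx_J)(s)$.

Marking takes time $\tilde O(N|Z|)$, and each of the $J$ iterations takes time $\tilde O(N(m_Z+|Z|))$. This proves Theorem 4.

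## 5 Lower Bounds

We now show that the size of our oracles and their main restrictions are necessary. In this section an oracle is any randomized encoding of the model into a bounded number of bits, from which answers are computed without access to the model. Running time is unrestricted.

**Theorem 5.** *Consider models with $n\ge4$ states. In cases 1–4, let each answer be correct with probability at least $1-n^{-2}$. In the worst case an oracle needs*

1. *$\Omega(n\min\{n,\varepsilon^{-2}\})$ bits to approximate $\Pr_s(\lozenge G)$ in MCs with absolute error $\varepsilon\le\frac14$;*
2. *$\Omega(n^2)$ bits to approximate $\Pr_s(\lozenge G)$ in MCs within any multiplicative factor, even for $|G|=1$;*
3. *$\Omega(n^2)$ bits to approximate $\Pr^{\max}_s(\lozenge G)$ in MDPs with absolute error below $\frac12$, even for $|G|=1$;*
4. *$\Omega(n\min\{n,\nu\})$ bits to answer the queries of Theorem 4 with absolute error below $\frac12$;*
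5. *$\Omega(n\min\{n,k\})$ bits if, with probability at least $\frac12$, it approximates $\Pr_s(\lozenge G)$ in MCs with absolute error $\frac18$ simultaneously for all $s$ and all $|G|\le k$.*

All five bounds use one family of models. Let $d\le n/4$ be a power of two. There are $2d$ absorbing states $(j,+1)$ and $(j,-1)$, $1\le j\le d$, and $n'=n-2d\ge n/2$ *sources*. Each source $s$ has an independent, uniformly random vector $x_s\in\{\pm1\}^d$. It moves to each of the states $(j,x_s(j))$ with probability $1/d$.

Suppose that from a $b$-bit oracle we can recover three quarters of these $n'd$ signs with probability at least $\frac12$. By averaging, the random choices of the decoder can be fixed. It then has at most $2^b$ outputs. By Hoeffding's inequality, each output is that accurate for at most a fraction $e^{-n'd/8}$ of all sign patterns. Hence $2^be^{-n'd/8}\ge\frac12$, that is,
$$b\ge \frac{nd}{16}-1 .$$

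It remains to describe the decoders. In each case, $d$ is the largest power of two satisfying $d\le n/4$ and the stated constraint. In cases 1–4 the decoder asks $n'd\le n^2/4$ queries, so all answers are correct with probability at least $\frac34$. For $y\in\{\pm1\}^d$, let $G_y=\{(j,y(j))\mid1\le j\le d\}$. Then
$$\Pr\nolimits_s(\lozenge G_y)=\frac12+\frac{\langle x_s,y\rangle}{2d}.\tag{5}$$

*Case 1.* Let $d\le1/(16\varepsilon^2)$, and let $M$ be a $d\times d$ Hadamard matrix. Querying $G_y$ for its rows $y$ gives, by (5), a vector $z$ with $\|z-Mx_s\|_\infty\le2\varepsilon d$. Since $M/\sqrt d$ is orthogonal,
$$\Big\|\tfrac1dM^{\mathsf T}z-x_s\Big\|_2^2=\tfrac1d\,\|z-Mx_s\|_2^2\le4\varepsilon^2d^2\le\frac d4 .$$
Rounding $\frac1dM^{\mathsf T}z$ to signs makes at most $d/4$ errors.

*Case 2.* The probability of reaching $(j,+1)$ from $s$ is nonzero exactly if $x_s(j)=+1$.

*Case 3.* Let a scheduler choose $j$. The maximal probability of reaching $(j,+1)$ from $s$ is one if $x_s(j)=+1$, and zero otherwise.

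*Case 4.* Let $d\le\nu$. To learn $x_s(j)$, let $Z$ consist of all absorbing states, and put $G=\{(j,+1)\}$ and $B=\{(j,-1)\}$. Redirect all other states of $Z$ to $s$. The expected number of visits to $Z_?$ is at most $d$. The queried probability is one if $x_s(j)=+1$, and zero otherwise.

*Case 5.* Let $d\le k$. For each source $s$, choose any $y$ whose estimate for $G_y$ is at least $\frac78$. The vector $y=x_s$ qualifies. By (5), every qualifying $y$ agrees with $x_s$ in at least three quarters of its entries.

This proves Theorem 5. For $\varepsilon\ge n^{-1/2}$ and $\delta=n^{-2}$, case 1 matches Theorem 1 up to logarithmic factors, because the sketches needed for probabilities consist of $O(L)$-bit integers.

## 6 Conclusion

For every finite Markov chain, exact samples of the first-visit orders from all states fit into one forest with polylogarithmic overlap. This yields randomized oracles of nearly optimal size that approximate reachability probabilities up to absolute error. For a fixed precision, each change of the goal set and each query takes polylogarithmic time. Unlike sound value iteration, the oracles are correct with high probability rather than with certainty, and we have not evaluated them experimentally. Our preprocessing bound is nearly linear only for absorbing chains with $g=\tilde O(m)$, and cubic in general.
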